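# Optimal Rates and Polynomial-Time Sparsity Pursuit in Latent Factor Models With Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse latent factors promise better personalized prediction than rank reduction, but their worst-case advantage has been established for estimators with no known efficient algorithm. We study when this advantage can be computed. Each of $U$ users rates $d$ uniformly sampled items out of $M$, where $d\le M\le U$. Ratings and factor entries are bounded, and every row of both factors has $L_q$-penalty at most $k$. We assume no incoherence, no randomness of the factors, and no bound on their number. For $q=0,1,2$, the minimax mean squared error is $\min\{1,kd^{-2/(q+2)}\}$, up to a logarithm. For every $\eta>0$, if $d$ is at most a sufficiently small power of $U$, a polynomial-time method attains error of order $kd^{\eta-2/(q+2)}+kd^{-1/2}(M/U)^{1/4}\sqrt{\log U}$. This holds for all $k$ when $q=1,2$, and for each fixed $k$ when $q=0$. If $M\ge d^2$, the second term, capped at one, is unavoidable up to logarithms for polynomials of polylogarithmic degree in the ratings. In these regimes, the $L_1$- and $L_0$-rates become nearly attainable when $U/M$ reaches about $d^{2/3}$ and $d^2$, respectively.

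KEY WORDS: Collaborative filtering; Computational limits; Low-degree polynomials; Matrix completion; Minimax rate; Sparse factorization.

## 1. INTRODUCTION

A recommender system predicts a user's preferences over many items from a few ratings. Latent factor models do so by writing the preference matrix as $\Theta=AB^T$. A large population may require many factors, although each user and each item involves only a few. Zhu, Shen, and Ye (2016) therefore proposed to pursue a sparsest factorization, and compared $L_0$-, $L_1$-, and $L_2$-penalties on both factors. Their squared error bound for the $L_0$-method is, up to a logarithm, the number of nonzero factor entries divided by the number of ratings.

Two questions remain. First, their comparison rests on upper bounds, so it does not say how much each kind of sparsity is worth. Second, the bounds concern global minimizers, whereas the algorithms are only shown to reach stationary points. Can an efficient method obtain the promised gain over an entire class of sparse factorizations? We show that the answer is governed by the ratio of users to items, a quantity that does not enter the statistical rate.

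Previous work has followed two main routes. The first establishes minimax rates for exactly sparse factors through combinatorial estimators (Soni et al. 2016; Sambasivan and Haupt 2018; Klopp et al. 2019). The second gives efficient algorithms. With $d$ ratings per user, trace-norm and max-norm methods guarantee error of order $d^{-1/2}$ when the rank is unrestricted (Foygel and Srebro 2011; Negahban and Wainwright 2012). Dictionary recovery from incomplete data uses incoherence and random coefficients (Nguyen, Soni, and Hegde 2018), while the worst-case guarantees of Bhaskara and Tai (2019) use complete data. Closest to our aim, Hazan and Ma (2016) reconstruct combinations of an arbitrary bounded dictionary from sampled coordinates. Their error bound also decays as $d^{-1/2}$, and the number of users must be a high power of the number of items.

Statistically, we show that the minimax exponents of the three penalty classes are $1$, $2/3$, and $1/2$. The first and last agree with the literature just cited. The middle one quantifies the $L_1$-penalty on both factors.

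Computationally, we give a method whose error is nearly the minimax rate plus a term of order
$$kd^{-1/2}(M/U)^{1/4}.$$
Here $U$ and $M$ count users and items, and $k$ bounds the penalty of a factor row. The guarantee requires uniform sampling, bounded factors, and $d$ at most a small power of $U$. For the $L_0$-rate it also requires fixed $k$. To our knowledge, this is the first efficient method to improve on the exponent $1/2$ uniformly over these classes. For $M\ge d^2$, a lower bound for low-degree polynomials matches the additional term.

Several ingredients have precedents. Our spectral step follows subspace estimation for unbalanced matrices (Florescu and Perkins 2016; Cai et al. 2021; Cao, Liang, and Valiant 2023; Zhang et al. 2026). Our regression step combines multiaccuracy (Hébert-Johnson et al. 2018; Gopalan et al. 2023) with the potential method of online learning (Cesa-Bianchi and Lugosi 2006). Higher moments were used to reduce the data needed from each source by Hazan and Ma (2016) and Diakonikolas et al. (2025). Elementary symmetric polynomials were used for concentration by Gopalan and Yehudayoff (2020). The computational lower bound uses the cumulant method of Schramm and Wein (2022), which Luo and Gao (2024) applied to graphons and biclustering.

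The article has seven sections. Section 2 defines the model, and Section 3 describes the method. Section 4 states the theory, which Section 5 illustrates in two regimes. Section 6 discusses limitations, and Section 7 gives the proofs.

## 2. LATENT MODELS AND SPARSE FACTORIZATIONS

### 2.1 Observations

Let $\Theta=(\theta_{ji})$ be a fixed $U\times M$ preference matrix with rows $\theta_j^T$.

*Assumption A (Sampling).* We have $8\le d\le M\le U$. User $j$ supplies $d$ pairs $(i,r)$, where $i$ is uniform on $\{1,\dots,M\}$, $|r|\le1$, and $E(r\mid i)=\theta_{ji}$. All $Ud$ pairs are independent.

The risk of an estimator over a class $\mathcal F$ is
$$R(\hat\Theta,\mathcal F)=\sup\frac{E\|\hat\Theta-\Theta\|_F^2}{UM}.$$
The supremum runs over $\Theta\in\mathcal F$ and all rating distributions allowed by Assumption A. We write $\operatorname{ave}$ for an average over users, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_*$ for the trace norm.

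### 2.2 Sparse Latent Factorizations

Let $k\ge1$ be an integer and $q\in\{0,1,2\}$. Interpret $|a|^0$ as $I(a\ne0)$. The class $\mathcal F_q(k)$ consists of all $\Theta=AB^T$, with any number $K$ of factors, such that the entries of $A$, $B$, and $\Theta$ lie in $[-1,1]$ and
$$\max_j\sum_{f=1}^K|a_{jf}|^q\le k,\qquad \max_i\sum_{f=1}^K|b_{if}|^q\le k. \tag{1}$$
Thus $\mathcal F_0(k)\subset\mathcal F_1(k)\subset\mathcal F_2(k)$, and on all three classes
$$\|\Theta\|_*\le\|A\|_F\|B\|_F\le k\sqrt{UM}. \tag{2}$$
The factorization may be overcomplete, nonidentifiable, and arbitrarily ill-conditioned. Bounded additive predictor effects can be included as extra columns, as in Equation (2) of Zhu, Shen, and Ye (2016).

We also use the subclass $\mathcal F_0^*(k)\subset\mathcal F_0(k)$ in which the factorization satisfies
$$\sum_f\|A_{\cdot f}\|^2\|B_{\cdot f}\|^2\le UM. \tag{3}$$
Condition (3) excludes heavy cancellation among the rank-one terms. It holds automatically for nonnegative factors, because its left side is then at most $\|\Theta\|_F^2$.

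## 3. METHODS FOR MISSING VALUES

The method first assigns a feature vector to each item. These vectors may have dimension of order $d^2$, too large for separate regressions by user. A second stage therefore learns across users how to estimate each user's coefficients.

The tuning parameters are integers $t\ge2$, $L\ge1$, and $H\ge1$. Divide each user's pairs into $3L+2$ batches of size $n=\lfloor d/(3L+2)\rfloor$. If $n=0$, return $\hat\Theta=0$.

### 3.1 Item Features

Put $x_j=\theta_j/\sqrt M$ and $\pi=1-(1-1/M)^n$. Define $g_j\in\mathbb R^M$ from the first batch. Its $i$th coordinate is $r/(\pi\sqrt M)$, where $r$ is the first rating of item $i$ in that batch, and is zero if there is none. Define $g_j'$ likewise from the second batch. Let
$$\hat\Sigma=\tfrac12\operatorname{ave}(g_jg_j'^T+g_j'g_j^T),\qquad
\lambda=\max\Big\{\frac1{d^2},\ \frac{C_0\log U}{n}\sqrt{\frac MU}\Big\}, \tag{4}$$
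where $C_0$ is a sufficiently large absolute constant.

The columns of $Q\in\mathbb R^{M\times p}$ are orthonormal eigenvectors of $\hat\Sigma$ with eigenvalues at least $\lambda$. At most the leading $2d^2$ are kept. Let $P$ be the diagonal zero-one matrix that retains the rows of $\sqrt M Q$ with norm at most $d^2$. The feature $\phi(i)$ is the $i$th row of $\sqrt M PQ$.

Given $Q$, every later pair from user $j$ yields a vector $y=r\phi(i)$ with
$$Ey=u_j:=Q^TPx_j,\qquad \|u_j\|\le1,\qquad Eyy^T\preceq I,\qquad \|y\|\le d^2. \tag{5}$$

### 3.2 Sequential Regression

A *pass* takes pilot vectors $c_j$ in the unit ball and three unused batches. The first batch gives an average $\bar y_j$. The other two give vectors $y'_{jm}$ and $y_{jm}$, $m=1,\dots,n$.

Each user carries tensors $T_{js}$ of order $s$. Set $T_{j0}=1$, and initially $T_{js}=0$ for $1\le s\le2t-1$. Let $\Psi(v)=\|v\|^2/2$ for $\|v\|\le1$ and $\Psi(v)=\|v\|-1/2$ otherwise. Its gradient is the projection onto the unit ball.

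At step $m$, form the vector
$$F_j=\big(c_j,\ \bar y_j,\ (T_{js}\otimes T_{j,s-1})_{1\le s\le2t-1}\big).$$
Find a matrix $\Gamma$ at which the gradient of the convex function
$$S(\Gamma)=\operatorname{ave}\{\Psi(\Gamma F_j)-\langle y'_{jm},\Gamma F_j\rangle\}+\tfrac12d^{-6}\|\Gamma\|_F^2 \tag{6}$$
has Frobenius norm at most $d^{-4}$. Then set $h_{jm}=\nabla\Psi(\Gamma F_j)$ and update, simultaneously for $1\le s\le 2t-1$,
$$T_{js}\leftarrow T_{js}+T_{j,s-1}\otimes(y_{jm}-h_{jm}). \tag{7}$$
The pass returns $\hat u_j=n^{-1}\sum_mh_{jm}$.

Regression (6) makes the current error nearly uncorrelated with the tensors of past residuals. As a result, very few users accumulate a large error in any fixed direction. This applies to the directions of the true factors, which never have to be identified.

**Algorithm 1.** Sparsity pursuit without factor recovery

1. *(Item Features)* Compute $Q$ and $\phi$, and set all $\hat u_j=0$.
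2. *(Pilots)* Draw $H$ users uniformly with replacement. Among their current estimates, let $c_j$ be one nearest to $\hat u_j$.
3. *(Regression)* Replace the $\hat u_j$ by the output of one pass with these pilots.
4. *(Stopping)* After $L$ rounds of Steps 2 and 3, return $\hat\theta_j=\sqrt M Q\hat u_j$.

By (5) and $n\le d/5$, we have $\|T_{js}\|\le d^{3s}$ and $\|F_j\|\le d^{12t}$. Hence (6) has dimension and condition number $d^{O(t)}$, and gradient descent solves it in $Ud^{O(t)}$ operations. When $U\ge d^{24t+10}$ and $H\le U$, the algorithm needs one symmetric eigendecomposition and $U^{O(1)}$ arithmetic operations, with an absolute exponent.

## 4. THEORY

Assumption A is in force throughout. Define
$$\rho=d^{-1/2}(M/U)^{1/4}.$$

### 4.1 Main Results

*Theorem 1 (Minimax rates).* There are absolute constants $c,C>0$ such that, for $q\in\{0,1,2\}$ and all $k$,
$$c\min\{1,kd^{-2/(q+2)}\}\le\inf_{\hat\Theta}R(\hat\Theta,\mathcal F_q(k))\le Ckd^{-2/(q+2)}\log U.$$

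For $q=0$, there are at most $k(U+M)$ nonzero factor entries and $Ud$ ratings. The rate $k/d$ is therefore the counterpart of the $L_0$-bound of Zhu, Shen, and Ye (2016). The next theorem shows when it can be approached efficiently.

*Theorem 2 (Error bounds in polynomial time).* Fix $\eta\in(0,1)$.

(a) Take $t=\lceil3/\eta\rceil$ and $L=H=1$. If $U\ge d^{24t+10}$, then for all $k$ and $q=1,2$, Algorithm 1 satisfies
$$R(\hat\Theta,\mathcal F_q(k))\le C_\eta k\big\{d^{\eta-2/(q+2)}+\rho\sqrt{\log U}\big\}, \tag{8}$$
$$R(\hat\Theta,\mathcal F_0^*(k))\le C_\eta\big\{d^\eta\sqrt{k/d}+k\rho\sqrt{\log U}\big\}. \tag{9}$$

(b) Fix $k$, and take $t=\lceil44k/\eta\rceil$, $L=\lceil\log_2(2/\eta)\rceil$, and $H=d^{5k+1}$. If $U\ge d^{24t+10}$, then
$$R(\hat\Theta,\mathcal F_0(k))\le C_{k,\eta}\big\{d^{\eta-1}+\rho\sqrt{\log U}\big\}. \tag{10}$$

To assess the term involving $\rho$, call $\hat\Theta$ a *degree-$D$ estimator* if each entry is a polynomial of degree at most $D$ in the ratings. Its coefficients may depend arbitrarily on the sampled item indices. Such estimators, with polylogarithmic $D$, are a standard restricted model of efficient computation (Schramm and Wein 2022).

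*Theorem 3 (Lower bound for low-degree estimators).* Suppose $M\ge d^2$. There is an absolute constant $c>0$ such that, for all $k,D\ge1$, every degree-$D$ estimator satisfies
$$R(\hat\Theta,\mathcal F_0^*(k))\ge\frac{c\min\{1,k\rho\}}{D^6\log^2U}.$$

The bound applies to every $\mathcal F_q(k)$, since each contains $\mathcal F_0^*(k)$. When $U=M$, it says that exact sparsity gives low-degree estimators essentially no advantage over the $L_2$-rate.

### 4.2 Properties of the Two Stages

*Lemma 1 (Loss from the item features).* For $\Theta\in\mathcal F_2(k)$,
$$E\operatorname{ave}\|x_j-Qu_j\|^2\le C_Lk\big(d^{-1}+\rho\sqrt{\log U}\big).$$

The projected observations can have heavy tails. The next lemma obtains a high-order tail bound for a drift from second moments alone.

*Lemma 2 (Drift bound).* Let $X_1,\dots,X_n$ be adapted to a filtration, with conditional means $\mu_m$ given the past. Suppose that $|\mu_m|\le2$ and that the conditional variances are at most one. Let $Z_s$ be the $s$th elementary symmetric polynomial of $X_1,\dots,X_n$. If $EZ_s^2\le(5n)^s$ for $1\le s\le2t-1$, then
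$$\Pr\Big(\Big|\sum_m\mu_m\Big|\ge x\sqrt n\Big)\le C_tx^{-2t},\qquad x>0.$$

*Lemma 3 (Oracle inequality for one pass).* Suppose $U\ge d^{24t+10}$, and condition on everything preceding a pass. Consider any subspace $V\subset\mathbb R^p$, any vectors $w_1,\dots,w_N$ of norm at most one, and any decomposition
$$u_j-c_j=v_j+\sum_{f=1}^N\alpha_{jf}w_f+\zeta_j,\qquad v_j\in V.$$
With $\Lambda^2=\operatorname{ave}\|\alpha_j\|_1^2$, the output of the pass satisfies
$$E\operatorname{ave}\|\hat u_j-u_j\|^2\le C_t\Big\{\frac{1+\dim V}{n}+\operatorname{ave}\|\zeta_j\|^2+\frac{\Lambda N^{1/t}}{\sqrt n}\Big\}. \tag{11}$$

The algorithm knows neither $V$ nor the vectors $w_f$.

## 5. EXAMPLES

Let $U\to\infty$ with $d=U^{o(1)}$, $\log U=d^{o(1)}$, and $U/M=d^{\alpha+o(1)}$ for a fixed $\alpha\ge0$. One such choice is $d=\lceil\exp\sqrt{\log U}\rceil$. The conditions of Theorems 1–3 then hold for large $U$.

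*Example 1: Fixed sparsity.* Fix $k$, and put
$$\gamma_q(\alpha)=\min\Big\{\frac2{q+2},\ \frac12+\frac\alpha4\Big\}.$$
For every $\eta>0$, Algorithm 1 can be tuned to have risk $O(d^{\eta-\gamma_q(\alpha)})$ over $\mathcal F_q(k)$. Every estimator of degree $d^{o(1)}$ has risk at least $d^{-\gamma_q(\alpha)-o(1)}$.

Table 1. Exponents of $1/d$ in Example 1

| Class | Minimax | Algorithm 1 and low-degree limit | Ratio $U/M$ that closes the gap |
|---|---|---|---|
| $L_0$ | $1$ | $\min\{1,\ 1/2+\alpha/4\}$ | $d^2$ |
| $L_1$ | $2/3$ | $\min\{2/3,\ 1/2+\alpha/4\}$ | $d^{2/3}$ |
| $L_2$ | $1/2$ | $1/2$ | $1$ |

*Example 2: Growing sparsity.* Let $k=d^{\kappa+o(1)}$, and consider $\mathcal F_0^*(k)$. By (9), the risk decays as a power of $d$ if $\kappa<\gamma_0(\alpha)$. Otherwise every estimator of degree $d^{o(1)}$ has risk at least $d^{-o(1)}$. This follows from Theorem 3 and the proof of Theorem 1, whose construction for $q=0$ satisfies (3). On this scale, the required number of ratings per user is
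$$\max\{k,\ k^2\sqrt{M/U}\}.$$

## 6. DISCUSSION

Under the conditions of Theorem 2, the advantage of sparse factors survives the restriction to polynomial time. It is paid for by a surplus of users over items, and Theorem 3 identifies the same surplus as necessary for low-degree estimators.

The results have four limitations. First, Theorem 3 does not cover all polynomial-time algorithms, and we do not claim that Algorithm 1 has low degree. Second, the exponent in $U\ge d^{24t+10}$ is large, so the method establishes feasibility and is not a practical proposal. Third, it predicts preferences without returning a sparse factorization. Fourth, we obtain the full $L_0$-exponent only for fixed $k$. For growing $k$, we prove (8) and (9), and the efficient attainability of $k/d$ remains open.

## 7. TECHNICAL PROOFS

### Proof of Lemma 1

We have $\pi\ge n/(2M)$, $Eg_j=x_j$, and $\|g_j\|^2\le4M/n$. Two distinct items both occur in a batch with a common probability $\pi_2\le\pi^2$. Thus $Eg_jg_j^T$ equals $(\pi_2/\pi^2)x_jx_j^T$ plus a diagonal matrix with entries at most $2/n$. In particular, $Eg_jg_j^T\preceq x_jx_j^T+2I/n$.

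Put $\Sigma=\operatorname{ave}x_jx_j^T$, $W=(\Sigma+\lambda I)^{-1/2}$, and $Y_j=Wg_jg_j'^TW/U$. Then
$$\|Y_j\|\le b:=\frac{4M}{n\lambda U},\qquad
\Big\|\sum_jEY_jY_j^T\Big\|,\ \Big\|\sum_jEY_j^TY_j\Big\|\le v:=b\Big(1+\frac2{n\lambda}\Big).$$
The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) gives
$$\Pr\Big(\Big\|\sum_j(Y_j-EY_j)\Big\|\ge x\Big)\le2M\exp\Big(-\frac{x^2}{2v+4bx/3}\Big).$$
By (4), both $b$ and $v$ are at most $C/(C_0\log U)$. Take $x=1/4$ and $C_0$ large. With probability at least $1-1/U$,
$$\tfrac34\Sigma-\tfrac14\lambda I\preceq\hat\Sigma\preceq\tfrac54\Sigma+\tfrac14\lambda I.$$

On this event, each unit eigenvector $z$ of $\hat\Sigma$ with eigenvalue at least $\lambda$ has $z^T\Sigma z\ge3\lambda/5$. Since $\operatorname{tr}\Sigma\le1$, there are at most $2d^2$ such eigenvectors, and all are kept. With $\Pi=I-QQ^T$, it follows that $\|\Pi\Sigma\Pi\|\le2\lambda$. Let $X=\Theta/\sqrt{UM}$. By (2),
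$$\operatorname{ave}\|\Pi x_j\|^2=\|X\Pi\|_F^2\le\|X\|_*\|X\Pi\|\le k\sqrt{2\lambda}.$$
Off the event, the left side is at most one.

Finally, Markov's inequality shows that $P$ discards a fraction at most $p/d^4\le2/d^2$ of the items. Hence $\|Q^Tx_j-u_j\|^2\le2/d^2$. Adding these bounds and substituting (4) proves the lemma. ∎

### Proof of Lemma 2

Put $\Delta=\sum_m\mu_m$. Factor the generating function of the $Z_s$ as a formal power series:
$$\prod_m(1+zX_m)=\prod_m(1+z\mu_m)\ \prod_m\Big(1+\frac{z(X_m-\mu_m)}{1+z\mu_m}\Big). \tag{12}$$
Let $P_s$ and $N_s$ be the coefficients of $z^s$ in the first and second products on the right. Note that $N_0=1$.

Write $N_{s,m}$ for the coefficient when the second product stops at $m$. Its increment is
$$N_{s,m}-N_{s,m-1}=(X_m-\mu_m)\sum_{l<s}N_{l,m-1}(-\mu_m)^{s-1-l}.$$
This is a martingale difference with second moment at most $C_s\sum_{l<s}EN_{l,m-1}^2$. Induction on $s$ gives $EN_{s,m}^2\le C_sn^s$ for all $m\le n$.

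For $b\ge2$, we have $|\sum_m\mu_m^b|\le(2\sqrt n)^b$. Newton's identities therefore give
$$\Big|\frac{P_s}{\Delta^s}-\frac1{s!}\Big|\le\frac{C_sn}{\Delta^2}\qquad\text{when }|\Delta|\ge2\sqrt n. \tag{13}$$
Comparing coefficients in (12) for $s=t,\dots,2t-1$ yields
$$\sum_{l=0}^{t-1}\frac{P_{s-l}}{\Delta^{s-l}}\frac{N_l}{\Delta^l}
=\frac{Z_s}{\Delta^s}-\sum_{l=t}^{s}\frac{P_{s-l}}{\Delta^{s-l}}\frac{N_l}{\Delta^l}. \tag{14}$$

Regard (14) as $t$ linear equations in the $t$ unknowns $N_l/\Delta^l$, $l<t$. The matrix with entries $1/(s-l)!$ is invertible. Indeed, multiplying row $s$ by $s!$ gives monic polynomials of degrees $0,\dots,t-1$, evaluated at $t$ distinct points.

By (13), there is $x_0=x_0(t)\ge2$ such that the matrix in (14) has inverse bounded by $C_t$ whenever $|\Delta|\ge x_0\sqrt n$. The first unknown equals one. Hence, on the event $|\Delta|\ge x\sqrt n$ with $x\ge x_0$,
$$1\le C_t\sum_{s=t}^{2t-1}\frac{|Z_s|+|N_s|}{|\Delta|^s}
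\le C_tx^{-t}\sum_{s=t}^{2t-1}\frac{|Z_s|+|N_s|}{n^{s/2}}.$$
The last sum has second moment at most $C_t$, so Markov's inequality proves the claim for $x\ge x_0$. Enlarging $C_t$ covers $x<x_0$. ∎

### Proof of Lemma 3

*Step 1: Approximate orthogonality.* Fix a step $m$. Put $e_{jm}=u_j-h_{jm}$ and $G_m=\operatorname{ave}e_{jm}F_j^T$. Differentiating (6) shows that
$$G_m=d^{-6}\Gamma-\Xi,\qquad \Xi=\operatorname{ave}(y'_{jm}-u_j)F_j^T+\nabla S(\Gamma).$$
Given the past, the terms in this average are independent and centered. Its mean squared Frobenius norm is at most $pd^{24t}/U\le2d^{-8}$. Thus $(E\|\Xi\|_F^2)^{1/2}\le3d^{-4}$.

The vector $h_{jm}$ is the projection of $\Gamma F_j$ onto a ball containing $u_j$. Therefore $\langle e_{jm},\Gamma F_j-h_{jm}\rangle\le0$, and
$$d^{-6}\|\Gamma\|_F^2-\langle\Xi,\Gamma\rangle=\langle G_m,\Gamma\rangle
\le\operatorname{ave}\langle e_{jm},h_{jm}\rangle\le\tfrac14. \tag{15}$$
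The last inequality uses $\langle u-h,h\rangle\le\|u\|^2/4$. It follows that $d^{-6}\|\Gamma\|_F\le\|\Xi\|_F+d^{-3}/2$. Moreover, the left side of (15) is at least $-d^6\|\Xi\|_F^2/4$. Consequently,
$$E\|G_m\|_F\le2d^{-3},\qquad E\operatorname{ave}\langle e_{jm},h_{jm}\rangle\ge-3d^{-2}. \tag{16}$$

*Step 2: Error in a fixed direction.* Fix $\|w\|\le1$, and let $J$ be an independent uniform user. Put $X_m=\langle w,y_{Jm}-h_{Jm}\rangle$. Take the past at time $m$ to contain $J$ and all data used to compute the $h_{jm}$. By (5), the conditional mean of $X_m$ is $\mu_m=\langle w,e_{Jm}\rangle\in[-2,2]$. Its conditional variance is at most one, and its conditional second moment is at most four.

Let $Z_{s,m}$ be the $s$th elementary symmetric polynomial of $X_1,\dots,X_m$. By (7), it equals $\langle T_{Js},w^{\otimes s}\rangle$ after step $m$. Squaring $Z_{s,m}=Z_{s,m-1}+Z_{s-1,m-1}X_m$ gives
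$$EZ_{s,m}^2\le EZ_{s,m-1}^2+2E(Z_{s,m-1}Z_{s-1,m-1}\mu_m)+4EZ_{s-1,m-1}^2.$$
Averaged over $J$, the product in the middle term is the inner product of a block of $G_m$ with $w^{\otimes2s}$. That term is therefore at most $2E\|G_m\|_F\le1$. Induction on $s$ gives
$$EZ_{s,m}^2\le n\{1+4(5n)^{s-1}\}\le(5n)^s.$$
Let $\bar e_j=n^{-1}\sum_me_{jm}$. Integrating the tail bound of Lemma 2 yields
$$E|\langle w,\bar e_J\rangle|^t\le C_tn^{-t/2}. \tag{17}$$

*Step 3: The risk.* Let $\mathcal E^2=n^{-1}\sum_mE\|e_{Jm}\|^2$. By (16),
$$\mathcal E^2\le E\langle\bar e_J,u_J\rangle+3d^{-2}.$$
With $\Pi_V$ the projection onto $V$ and $\Pi_V^\perp=I-\Pi_V$, write
$$u_j=(\Pi_V^\perp c_j+\Pi_V\bar y_j)+\Pi_V(u_j-\bar y_j)+\Pi_V^\perp\zeta_j+\sum_f\alpha_{jf}\Pi_V^\perp w_f.$$
We bound the four contributions to $E\langle\bar e_J,u_J\rangle$.

The first term is a fixed linear map of $F_j$ with Frobenius norm $\sqrt p$. By (16), it contributes at most $3d^{-2}$. By (5) and the Cauchy–Schwarz inequality, the next two contribute at most
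$$\mathcal E\Big\{\sqrt{\dim V/n}+(\operatorname{ave}\|\zeta_j\|^2)^{1/2}\Big\}.$$
By (17) and $t\ge2$, the last contributes at most
$$\Lambda\Big(E\max_f\langle\Pi_V^\perp w_f,\bar e_J\rangle^2\Big)^{1/2}\le C_t\Lambda N^{1/t}n^{-1/2}.$$
Solving the resulting quadratic inequality bounds $\mathcal E^2$ by the right side of (11). Convexity gives $E\|\hat u_J-u_J\|^2\le\mathcal E^2$. ∎

### Proof of Theorem 2

The loss never exceeds four, so we may assume $k\le d$ and $n\ge1$. By Lemma 1, it suffices to bound $E\operatorname{ave}\|\hat u_j-u_j\|^2$ given $Q$.

Put $z_f=Q^TPB_{\cdot f}/\sqrt M$. Then
$$u_j=\sum_fa_{jf}z_f,\qquad \|z_f\|\le1,\qquad \sum_f\|z_f\|^2\le k. \tag{18}$$
Call a factor *negligible* if $\|z_f\|\le1/d$. At most $kd^2\le d^3$ factors are not negligible. For $q\le1$, the negligible factors contribute a vector of norm at most $k/d$ to each $u_j$.

*Part (a).* Here $c_j=0$. For $q=1$, let $V$ be spanned by the $z_f$ with $\|z_f\|^2>d^{-1/3}$. By (18), $\dim V\le kd^{1/3}$. Put the negligible factors in $\zeta_j$, and take the remaining vectors $z_f/\|z_f\|$ as the $w_f$. Then $N\le d^3$ and $\Lambda\le kd^{-1/6}$. Lemma 3 gives the bound
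$$C_t\{kd^{-2/3}+k^2d^{-2}+kd^{3/t-2/3}\}\le C_\eta kd^{\eta-2/3}.$$

For $q=2$, the matrix with rows $u_j^T/\sqrt U$ has trace norm at most $k$. Let $V$ be spanned by its leading $\lceil k\sqrt d\rceil$ right singular vectors, or by all of them if there are fewer. The remainder has $\operatorname{ave}\|\zeta_j\|^2\le k/\sqrt d$. Lemma 3 with $\Lambda=0$ completes (8).

For $\mathcal F_0^*(k)$, take $V=\{0\}$ and normalize all nonnegligible factors. The Cauchy–Schwarz inequality and (3) give
$$\Lambda^2\le k\operatorname{ave}\sum_fa_{jf}^2\|z_f\|^2\le k.$$
This proves (9).

*Part (b).* Constants may now depend on $k$ and $\eta$. Obtain $\nu_j$ from (18) by deleting the negligible factors and rounding the other coefficients toward zero to multiples of $1/d$. Then $\|u_j-\nu_j\|\le k/d$. The $\nu_j$ take at most $(2kd^3+1)^k\le d^{5k}$ values, which partition the users into cells.

Let $\epsilon_l^2=E\operatorname{ave}\|\hat u_j-u_j\|^2$ after $l$ rounds, so $\epsilon_0\le1$. Consider the pilots in round $l$. If the cells have proportions $p_a$, the probability that none of the $H$ sampled users lies in the cell of a uniform user $J$ is
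$$\sum_ap_a(1-p_a)^H\le d^{5k}/H=1/d.$$
In that case we use $\|\hat u_J-c_J\|\le2$. Otherwise, the first sampled user $J'$ in that cell is uniform on it, and
$$\|\hat u_J-c_J\|\le\|\hat u_J-\nu_J\|+\|\hat u_{J'}-\nu_{J'}\|.$$
It follows that
$$E\operatorname{ave}\|\nu_j-c_j\|^2\le C(\epsilon_{l-1}^2+1/d). \tag{19}$$

Given the pilots, the differences $\nu_j-c_j$ take at most $d^{11k}$ values. Apply Lemma 3 with the normalized nonzero differences as the $w_f$, with $V=\{0\}$, and with $\zeta_j=u_j-\nu_j$. Each user has at most one nonzero coefficient, so (19) bounds $E\Lambda^2$. With $\delta=d^{\eta/4-1/2}$, we obtain
$$\epsilon_l^2\le C\delta(\epsilon_{l-1}+\delta).$$
Thus $\omega_l=1+\epsilon_l/\delta$ satisfies $\omega_l\le C\sqrt{\omega_{l-1}}$ and $\omega_0\le2\sqrt d$. Hence $\epsilon_L^2\le C\delta^2d^{2^{-L}}\le Cd^{\eta-1}$. ∎

### Proof of Theorem 1

*Lower bound.* By decreasing $k$ if necessary, assume $k\le d^{2/(q+2)}$. Let $k'\in(k/2,k]$ be a power of two, and put
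$$g=\lfloor d^{q/(q+2)}\rfloor,\qquad G=k'g\le d,\qquad \beta=\tfrac14\sqrt{G/d}.$$
Form $G$ groups of $\lfloor M/G\rfloor$ items. Give each user an arbitrary preference $\pm\beta$ on each group, and zero on the remaining items.

Every such matrix lies in $\mathcal F_q(k)$. To see this, arrange the groups in $g$ blocks of size $k'$, and give each block its own $k'$ factors. Within a block, use the rows of a Hadamard matrix as the item rows. Each item row has at most $k'$ nonzero entries, all equal to $\pm1$. A user's coefficients on each block have squared norm $\beta^2$. For $q=1,2$, Hölder's inequality gives
$$\sum_f|a_{jf}|^q\le G(\beta^2/k')^{q/2}\le k'g(g/d)^{q/2}\le k.$$
For $q=0$, we have $g=1$, and both (1) and (3) hold.

Use ratings in $\{-1,1\}$. Changing one sign changes the law of the data by Kullback–Leibler divergence at most $3d\beta^2/G<1$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then says that, for some sign pattern, any given estimator misidentifies a constant fraction of the signs in expectation. The groups cover at least half of the items, so the risk is at least $c\beta^2\ge c'kd^{-2/(q+2)}$.

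*Upper bound.* We may assume $k\le d$. Least squares over a finite set $\mathcal N$ of matrices with entries in $[-1,1]$ has risk at most
$$C\Big\{\min_{\Theta'\in\mathcal N}\frac{\|\Theta'-\Theta\|_F^2}{UM}+\frac{\log(2|\mathcal N|)}{Ud}\Big\}. \tag{20}$$
Indeed, for each candidate the excess losses are independent and bounded by four, with total variance at most 16 times their total mean. Bernstein's inequality and a union bound give (20). Clipping candidates to $[-1,1]$ only improves their approximation error.

For $q=0,1$, we construct $\mathcal N$ by random rounding, as in Maurey's argument. Put $\varepsilon=d^{-1/(q+2)}$ and $\tau=\varepsilon^q$. Let $\bar a_f$ and $\bar b_f$ be the column averages of $|a_{jf}|^q$ and $|b_{if}|^q$. At most $2k/\tau$ factors have $\max(\bar a_f,\bar b_f)>\tau$. Round their entries to adjacent multiples of $1/d$, and all other entries to adjacent multiples of $\varepsilon$, independently and without bias.

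The first group contributes mean squared error at most $Ck/(\tau d^2)\le Ck\varepsilon^2$. For entries in the second group,
$$\operatorname{var}(\tilde a)\le\varepsilon^{2-q}|a|^q,\qquad E\tilde a^2\le2|a|^q,\qquad \Pr(\tilde a\ne0)\le|a|^q/\tau.$$
Their contribution is therefore at most $3\varepsilon^{2-q}\sum_f\bar a_f\bar b_f\le3k\varepsilon^2$, where the sum runs over the second group. The expected total number of nonzero entries is at most $6Uk/\tau$.

By Markov's inequality, some rounding meets the error and sparsity bounds within a factor of three. After zero columns are deleted, there are at most $\exp(CUk\tau^{-1}\log U)$ such factor pairs. Since $1/(\tau d)=\varepsilon^2$, (20) gives the result.

For $q=2$, truncate the singular value decomposition at rank $m=\lceil k\sqrt d\rceil$. By (2), the normalized squared error is at most $k^2/m$. Rounding the singular values and vectors gives a net of normalized radius $1/U$ and log-cardinality at most $CUm\log U$. Apply (20). ∎

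### Proof of Theorem 3

We use a version of the binary cumulant bound of Schramm and Wein (2022), with its short proof.

*Lemma 4 (Cumulant bound).* Let $x$ and finitely many $m_e$ be bounded random variables, with $|m_e|\le1/2$. Given them, let $r_e\in\{-1,1\}$ be independent with means $m_e$. Let $\kappa_S$ be the joint cumulant of $x$ and $(m_e)_{e\in S}$. Every polynomial $g$ of degree at most $D$ satisfies
$$\{E\,xg(r)\}^2\le Eg(r)^2\sum_{|S|\le D}4^{|S|}\kappa_S^2.$$

*Proof.* Take $g$ multilinear. The moment-cumulant identity gives
$$E\,xg(r)=E\,xg(m)=\sum_S\kappa_SE\,\partial_Sg(m).$$
Generate $r_e$ as an independent fair sign $\sigma_e$ with probability $1/2$, and otherwise as a sign with mean $2m_e$. Then
$$E\{g(r)\mid\sigma\}=\sum_S2^{-|S|}\sigma^SE\,\partial_Sg(m).$$
Jensen's inequality and orthogonality give $\sum_S4^{-|S|}\{E\,\partial_Sg(m)\}^2\le Eg(r)^2$. Apply the Cauchy–Schwarz inequality. ∎

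If $U>Md^2$, then $\rho<1/d$, and the lower bound in the proof of Theorem 1 suffices. We may therefore assume $1/d\le\rho<1/2$. By decreasing $k$ if necessary, assume also $k\rho\le1$.

*Step 1: A prior.* Take $k$ layers of $K_0=\lfloor1/(2\rho)\rfloor$ factors, and put $K=kK_0$. In each layer, every user and item independently selects at most one factor, each with probability $\rho$. Attach independent fair signs to the selections. This defines $s_{jf},s'_{if}\in\{-1,0,1\}$. Put
$$\theta_{ji}=\beta\sum_fs_{jf}s'_{if},\qquad \ell=\lceil10\log_2U\rceil,\qquad \beta=\frac1{2^7D^3\ell}.$$
The number $N_{ji}$ of factors shared by $j$ and $i$ is binomial with mean $K\rho^2\in[k\rho/4,1/2]$. Hence $\Pr(\max N_{ji}\ge\ell)\le UM2^{-\ell}\le U^{-8}$.

Condition the prior on $\max N_{ji}\le\ell$, and use ratings in $\{-1,1\}$. Now $|\theta_{ji}|\le1/2$ and $\Theta\in\mathcal F_0^*(k)$ surely. The signs remain independent, so
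$$E\theta_{ji}^2\ge\beta^2(K\rho^2-kU^{-8})\ge\beta^2K\rho^2/2. \tag{21}$$

*Step 2: One factor.* We isolate one planted component among many, in the spirit of Kothari et al. (2023). Fix $(j,i)$ and $f$, put $x=s_{jf}s'_{if}$, and reveal all other factors. Except with probability $2U^{-8}$, no user and item share $\ell$ of the revealed factors. The conditioning of the prior then places no restriction on factor $f$. Its coordinates are independent and symmetric, each nonzero with probability at most $2\rho$.

Condition also on the sampled item indices, and apply Lemma 4. For a set $S$ of $h$ observations, form the bipartite multigraph consisting of $S$ and the extra edge $(j,i)$. Suppose it has $a$ users and $b$ items. The revealed factors only shift the means by constants, which does not affect $\kappa_S$.

If some vertex has odd degree, flipping its sign shows that $\kappa_S=0$. Otherwise $h\ge1$ and $h+1\ge2\max(a,b)$. The partition formula for a cumulant has at most $(h+1)!$ terms, with coefficients at most $h!$ in absolute value. Every vertex occurs in some block of each partition. Therefore
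$$|\kappa_S|\le\beta^h(h+1)^{2h}(2\rho)^{a+b}.$$

The expected number of sets $S$ with given $(h,a,b)$ is at most $U^{a-1}M^{b-1}(ab)^h(d/M)^h$. Since $U\rho^2\ge M\rho^2\ge1$ and $UM\rho^4(d/M)^2=1$,
$$U^{a-1}M^{b-1}(d/M)^h\rho^{2(a+b)}
=\frac{(U\rho^2)^a(M\rho^2)^b(d/M)^{h+1}}{Ud}\le\frac1{Ud}.$$
There are at most $h^2\le4^h$ pairs $(a,b)$, and $a,b\le h\le D$. Averaging over the item indices gives
$$E\sum_{|S|\le D}4^{|S|}\kappa_S^2\le\frac1{Ud}\sum_{h\ge1}(2^{12}D^6\beta^2)^h\le\frac1{Ud}.$$
Use the Cauchy–Schwarz inequality to remove the conditioning and to treat the exceptional event. We obtain
$$|E\,x\hat\theta_{ji}|\le2\{E\hat\theta_{ji}^2/(Ud)\}^{1/2}.$$

*Step 3: All factors.* Sum over $f$ and minimize over $E\hat\theta_{ji}^2$. This gives
$$E(\hat\theta_{ji}-\theta_{ji})^2\ge E\theta_{ji}^2-\frac{4\beta^2K^2}{Ud}.$$
Since $K\le1/(2\rho^2)$ and $Ud\rho^4=M/d\ge8$, the last term is at most $\beta^2K\rho^2/4$. By (21), the average risk under the prior is at least $\beta^2k\rho/16$. The maximal risk is no smaller. ∎
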